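# FINITE MEMORY PRIORS AND THE CONFLICT BETWEEN CONTINUITY AND CONSISTENCY

Claude

*Autonomous unpublished manuscript*

Let $F$ be a random cumulative distribution function (cdf) on $(0,\infty)$ with $F(t)<1$ for all $t$. It has *finite memory* if, given one observation from $F$, the parts of $F$ before and after that observation have a joint law bounded by a multiple of the product of their laws. Neutral to the right processes have this property, as does any prior whose sample densities are products of matrices of a fixed size. We prove that if $F$ has finite memory and is continuous, then its Bayes estimate is inconsistent at some continuous cdf. If the two parts are independent, consistency at every cdf forces $F$ to be discrete. Inverting the log-beta process gives a continuous prior of the latter kind, with an explicit posterior under right censoring. Under mild regularity conditions on the lifetime and censoring distributions, this posterior converges to the square of the true survival function.

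*AMS subject classifications.* Primary 62G20; secondary 60G57, 62C10.

*Key words and phrases.* Bayesian nonparametrics, beta-Stacy process, discreteness, inverse subordinator, neutral to the right process, posterior consistency.

## 1. Introduction

Write $\mathscr F$ for the set of cdfs $F$ on $(0,\infty)$ with $F(t)<1$ for every $t$. Three things may be asked of a prior on $\mathscr F$. Its paths should be continuous. Its Bayes estimate should converge whichever cdf generates the data. And its likelihood should factor along the time axis, as that of the beta-Stacy process does, since this is what makes right censored data easy to handle.

Each of the standard constructions gives up one of these. The Dirichlet process [Ferguson (1973)], the beta process [Hjort (1990)] and the beta-Stacy process [Walker and Muliere (1997)] are discrete. They are neutral to the right, and a continuous process which is neutral to the right is not random at all [Doksum (1974)]. Pólya trees can be continuous and are consistent everywhere [Freedman (1963), Fabius (1964), Ferguson (1974)], but they factor along a fixed tree of partitions.

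Much is known inside particular classes. Kim and Lee (2001) and Dey, Erickson and Ramamoorthi (2003) study consistency of neutral to the right priors. James, Lijoi and Prünster (2006) and Dempsey and McCullagh (2014) single out special members of classes of discrete priors. Balan (2004) shows that a Markov property passes from prior to posterior. Freedman (1965) and Diaconis and Freedman (1986) show that inconsistency is common. None of this says whether discreteness could be avoided by a better construction.

This paper has two aims: (1) to prove that the three requirements are incompatible, the third being made precise by a condition much weaker than neutrality to the right, and (2) to construct a continuous counterpart of the beta-Stacy process and find the limit of its posterior.

The first result needs no regularity of the prior and holds for every version of the posterior. The cdf at which consistency fails is an arbitrarily small contamination of a path of the prior, and is not claimed to be smooth. Failure at smooth cdfs is proved for the process in (2).

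The idea of the proof is that, under finite memory, the mass of a short interval can be read from its location, up to a constant factor and with fixed positive probability. Nested clusters of observations can then be added to a sample while giving little evidence that the region containing them is heavy. This is akin to the principle that the path of a Markov process determines its clock [Chacon and Jamison (1979)], although that theorem is not used.

Section 2 contains the definitions and the main theorem. The contamination is constructed in Section 3 and the proof is completed in Section 4. Section 5 treats the continuous counterpart of the beta-Stacy process.

## 2. Definitions and the main result

We identify a cdf with its measure. Put $S=1-F$ and let $F_c$ be the nonatomic part of $F$. For $x>0$ the *past* $F_x^-$ is the restriction of $F$ to $(0,x]$, and the *future* is $F_x^+=F(\,\cdot\mid(x,\infty))$. For a prior $\Pi$ on $\mathscr F$, the joint law of $F$ and a sample of size $n$ is
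$$P_n(dF,dy)=\Pi(dF)\,F(dy_1)\cdots F(dy_n).$$
We write $P=P_1$ and call the single observation $X$. Let $\Pi_x$ be the conditional law of $F_X^+$ given $X=x$.

**DEFINITION 1.** Let $r(x)\in[1,\infty]$ be the least $r$ such that the conditional law of $(F_X^-,F_X^+)$ given $X=x$ is at most $r$ times the product of its marginals. Then $F$ has *finite memory* if $r(X)<\infty$ a.s. It is *neutral at the observations* if $r(X)=1$ a.s., that is, if past and future are independent given $X$.

Thus, almost surely on $\{r(X)<\infty\}$,
$$P(F_X^+\in\cdot\mid X,F_X^-)\le r(X)\,\Pi_X .\tag{1}$$

**REMARK 1.** A process which is neutral to the right is neutral at the observations. To see this, round $X$ up to a dyadic grid, use neutrality at the grid points, and refine the grid; the map $x\mapsto F_x^+$ is right continuous in total variation. More generally, suppose that past and future are independent given $X$ and a hidden state with finitely many values. Then $F$ has finite memory, since $r(x)$ is at most the reciprocal of the least positive conditional probability of a state.

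### 2.1. Product likelihoods

Finite memory can be recognized from the law of the observations. Suppose that a sample of size $n$ has density $m_n$ with respect to $\lambda^n$, where $\lambda$ is $\sigma$-finite and nonatomic, and that for $x_1<\dots<x_n$
$$m_n(x_1,\dots,x_n)=a_n(x_1)^{\mathsf T}M_{n-1}(x_1,x_2)\cdots M_1(x_{n-1},x_n)\,b(x_n).\tag{2}$$
Here $a_n$ and $b$ take values in $\mathbb R^d$, and the $M_q$ are real $d\times d$ matrices indexed by the number at risk.

**LEMMA 1.** *If (2) holds for all $n$ with a fixed $d$, then $F$ is a.s. continuous and has finite memory.*

**PROOF.** Ties have probability zero, so $F$ is continuous. Call a product of $q$ factors $H(A)$, with $A$ an interval with rational or infinite endpoints, a monomial of degree $q$ in the measure $H$. Let $u$ and $v$ be monomials of degrees $k-1$ and $q$. For almost every $x$, simultaneously for all $u$ and $v$,
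$$m_1(x)\,E\big[u(F_X^-)S(X)^q\,v(F_X^+)\mid X=x\big]=\int\tilde u(x_1,\dots,x_{k-1})\,\tilde v(y)\,m_{k+q}(x_1,\dots,x_{k-1},x,y)\,d\lambda^{k-1+q}.$$
The integral is over $x_1<\dots<x_{k-1}<x<y_1<\dots<y_q$, and $\tilde u,\tilde v$ are the symmetrized indicators belonging to $u,v$.

Fix $x$ and $q$. By (2), the functions $y\mapsto m_{k+q}(x_1,\dots,x_{k-1},x,y)$ lie, for all $k$, in one space of dimension at most $d$, and almost all of them are integrable. Hence any $d+1$ monomials of degree $q$ have a nontrivial linear combination $v$ for which the right side vanishes for every $u$. Polynomials in the past are dense in $L^2$ and $S(X)>0$, so $E[v(F_X^+)\mid X=x,F_X^-]=0$.

The degree of a monomial in the future can be raised by factors $H((0,\infty))=1$. So the operator $T_x:v\mapsto E[v(F_X^+)\mid X=x,F_X^-]$ has rank at most $d$ on polynomials, and therefore on $L^2(\Pi_x)$. Its range is spanned by bounded functions. If $(e_i)$ is an orthonormal basis of the range and $v\ge0$, then
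$$T_xv=\sum_i e_i\,E[e_i\,v(F_X^+)\mid X=x]\le\sum_i\|e_i\|_\infty^2\int v\,d\Pi_x .$$
Thus $r(x)<\infty$. □

### 2.2. The main theorem

The Bayes estimate $\hat F_n$ is the posterior mean of $F$ given $n$ exact observations. It is *consistent at* $F_0$ if it converges weakly to $F_0$, in probability, when the observations are iid from $F_0$. This is implied by weak consistency of the posterior.

**THEOREM 1.** *Let $\Pi$ be a prior on $\mathscr F$ such that either*

(a) *$F$ is a.s. continuous, and $r(X)<\infty$ with positive probability; or*

(b) *$F$ is neutral at the observations, and $F_c\neq0$ with positive probability.*

*Fix any version of the Bayes estimates, any $w_0\in(0,1)$ and any set $\mathscr F_1$ of prior probability one. Then there are $F\in\mathscr F_1$, a nonatomic probability measure $\nu$ and $w\in(0,w_0)$ such that the Bayes estimate is inconsistent at*
$$F_0=(1-w)F+w\nu .$$

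**COROLLARY 1.** *A prior on $\mathscr F$ with continuous paths and finite memory is inconsistent at some continuous cdf. In particular, this is so for every prior satisfying (2).*

**COROLLARY 2.** *If a prior on $\mathscr F$ is neutral at the observations and consistent at every $F_0\in\mathscr F$, then its paths are a.s. discrete.*

**REMARK 2.** Any two of the three properties can be had together. The Dirichlet process has $r=1$ and is consistent everywhere. A Pólya tree can be continuous and consistent everywhere. The process of Section 5 is continuous and has $r=1$.

## 3. Construction of the contamination

Throughout this section either (a) or (b) holds.

### 3.1. Reading masses from locations

Let $B_j(x)$ be the interval $(i2^{-j},(i+1)2^{-j}]$ containing $x$. Given a nonrandom Borel function $\ell_j$ with values in $\{0\}\cup\{2^i:i\in\mathbb Z\}$, the *class* of $x$ at level $j$ is
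$$C_j(x)=\{y\in B_j(x):\ell_j(y)=\ell_j(x)\}.$$

**LEMMA 2.** *There are such functions $\ell_j$, $j\geq1$, and constants $c_1\ge1\ge c_2>0$ for which*
$$E\big[F(C_j(X)\cap(X,\infty))\mid X,F_X^-\big]\le c_1\ell_j(X)\quad\text{a.s. on }\{\ell_j(X)>0\},\tag{3}$$
*and for which the events*
$$G_j=\{F\{X\}=0,\ \ F_c(C_j(X))\ge c_2\ell_j(X)>0\}$$
*satisfy $\inf_jP(G_j)>0$.*

**PROOF.** It is enough to obtain (3) and, for some constant $b_0$,
$$\inf_jP\big(F\{X\}=0,\ 0<\ell_j(X)\le b_0F_c(B_j(X))\big)>0.\tag{4}$$
Indeed, within a dyadic interval $B$, consider the classes with $0<\ell_j\le b_0F_c(B)$ whose $F_c$-mass is less than $c_2\ell_j$. Summing a geometric series, their total $F_c$-mass is at most $2b_0c_2F_c(B)$. So the part of the event in (4) outside $G_j$ has probability at most $2b_0c_2$, and we take $c_2$ small.

Put
$$A_j(x)=F_c(B_j(x)\cap(0,x]),\qquad D_j(x)=F_c(B_j(x)\cap(x,\infty)),\qquad \rho_j=D_j(X)/S(X).$$
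Then $A_j(X)$ is a function of $(X,F_X^-)$ and $\rho_j$ is a function of $(X,F_X^+)$. Also $\rho_j>0$ a.s. on $\{F\{X\}=0\}$.

*Case* (a). Choose $r$ with $\gamma=P(r(X)\le r)>0$. If $r(x)\le r$, let $\ell_j(x)$ be the least power of two $a$ such that $\Pi_x(\rho_j>a)\le1/(2r)$. There is a least one for almost every such $x$. Put $\ell_j(x)=0$ in all other cases. By minimality,
$$P(0<\ell_j(X)<2\rho_j)\ge\gamma/(2r).$$
Since $\rho_j\le F(B_j(X))/S(X)$, we get (4) on choosing $b_0$ with $P(S(X)<2/b_0)\le\gamma/(4r)$.

By (1), on $\{\ell_j(X)>0\}$ the event $D_j(X)\le\ell_j(X)$ has conditional probability at least $1/2$ given $(X,F_X^-)$. Let $u(x)=u(x,F_x^-)\ge0$ vanish where $\ell_j(x)=0$. Then
$$U(y)=\int_{x<y,\ x\in C_j(y)}u(x)\,F(dx)$$
is a function of $(y,F_y^-)$ which vanishes where $\ell_j(y)=0$. Therefore
$$
\begin{aligned}
E\int u(x)\,F(C_j(x)\cap(x,\infty))\,F(dx)&=E\int U(y)\,F(dy)\\
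&\le2E\int U(y)\,1\{D_j(y)\le\ell_j(y)\}\,F(dy)\\
&\le2E\int u(x)\,\ell_j(x)\,F(dx).
\end{aligned}
$$
The last step uses continuity: the points $y$ of a dyadic interval with $D_j(y)\le a$ have mass at most $a$. This proves (3) with $c_1=2$.

*Case* (b). The event $\mathcal N=\{F\{X\}=0\}$ is determined by $(X,F_X^-)$, and $\gamma=P(\mathcal N)>0$. Let $\ell'_j(x)$ be the least power of two $a$ with $\Pi_x(\rho_j>a)\le1/2$, and $0$ if there is no least one. By neutrality, $\ell_j'(X)>0$ a.s. on $\mathcal N$, and
$$P(\mathcal N,\ \ell_j'(X)<2\rho_j)\ge\gamma/2.\tag{5}$$
Choose $b_1\ge31$ with $P(S(X)<1/b_1)\le\gamma/16$. Given $\mathcal N$, the ratio $A_j(X)/(A_j(X)+D_j(X))$ is uniform on $(0,1)$. Since $D_j(X)\le\rho_j$, neutrality gives
$$P(\mathcal N,\ A_j(X)>b_1\ell_j'(X))\le2P(\mathcal N,\ A_j(X)>b_1D_j(X))=\frac{2\gamma}{1+b_1}\le\frac{\gamma}{16}.$$

Let $C_j'(x)$ be the classes defined by $\ell_j'$, and put $U_j(x)=\int H(C_j'(x))\,\Pi_x(dH)$. By neutrality and Fubini's theorem,
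$$
\begin{aligned}
&E\Big[\frac{S(X)U_j(X)}{\ell_j'(X)};\ \mathcal N,\ A_j(X)\le b_1\ell_j'(X)\Big]\\
&\qquad=E\int_{\ell_j'(y)>0}\frac{F_c\{x\in C_j'(y):x<y,\ A_j(x)\le b_1\ell_j'(y)\}}{\ell_j'(y)}\,F(dy)\le b_1 .
\end{aligned}
$$
Put $c_1=8b_1^2/\gamma$. Let $\ell_j=\ell_j'$ where $U_j\le c_1\ell_j'$, and $\ell_j=0$ elsewhere. Then (3) holds by neutrality. By Markov's inequality,
$$P\big(\mathcal N,\ A_j(X)\le b_1\ell_j'(X),\ S(X)\ge1/b_1,\ \ell_j(X)=0\big)\le\gamma/8.$$
Removing the three exceptional events from (5) leaves probability at least $\gamma/4$. On what remains, $0<\ell_j(X)<2\rho_j\le2b_1F_c(B_j(X))$, which is (4). □

### 3.2. Nested clusters

Along a subsequence of levels, the indicators of $G_j$ converge weakly\* in $L^\infty(P)$ to a function $\phi(F,x)$ with values in $[0,1]$. By Lemma 2 there is $p\in(0,1]$ with $P(\phi\ge p)>0$. Define
$$\kappa=\log\frac{16c_1}{p\,c_2}.\tag{6}$$

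Now let $\varepsilon>0$ be given. It is essential that $\kappa$ does not depend on $\varepsilon$. On $\{\phi\ge p\}$ the point $X$ is a.s. not an atom of $F$. So there is a bounded interval $I$, whose endpoints are not atoms of $EF$, such that
$$W=\{(F,x):\phi(F,x)\ge p,\ x\in I,\ F(I)\le\varepsilon\}$$
has positive probability. Write $W_F$ for the section of $W$ at $F$, and put $\pi_0=\Pi(F_c(W_F)>0)$, which is positive.

**DEFINITION 2.** A random pair $(F,\nu)$ is *admissible* if $F$ has law $\Pi(\,\cdot\mid F_c(W_F)>0)$ and, almost surely, $\nu$ is a probability measure on $W_F$ with a bounded density with respect to $F_c$. We write $Q_n(\nu)$ for the law of $(F,Y_1,\dots,Y_n)$, where the $Y_s$ are iid from $\nu$ given $(F,\nu)$.

For example, $\nu=F_c(\,\cdot\mid W_F)$ gives an admissible pair.

**DEFINITION 3.** A law $Q$ of $(F,Y_1,\dots,Y_n)$ is *$\delta$-covered* if $Q\le VP_n+Q'$, where $Q'$ is a measure of mass at most $\delta$, and $V\ge0$ is a function of $(y_1,\dots,y_n)$ alone with $\int V\,dP_n\le\delta e^{\kappa n}$.

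Below, $\|\cdot\|$ is the total variation norm.

**LEMMA 3.** *Let $(F,\nu)$ be admissible, $N\ge1$ and $\delta>0$. There are an admissible pair $(F,\nu')$ and $n_0>N$ such that $\|Q_N(\nu')-Q_N(\nu)\|\le\delta$ and $Q_n(\nu')$ is $\delta$-covered for $n_0\le n\le2n_0$.*

**PROOF.** Choose $b\ge1$ such that $\nu\le bF$ with probability at least $1-\delta/2$. Choose an integer $K\ge2N^2/\delta$, and then $n_0>N$ such that
$$\pi_0^{-1}\,b^K K!\,2^{-n_0}\le\delta.\tag{7}$$
Finally let $J$ be a large integer. All $o(1)$ terms refer to $J\to\infty$ with these quantities fixed.

*Step 1: the levels.* The classes refine the dyadic intervals. So, for any finite measure $\mu$ and $f\in L^1(\mu)$, the class averages $\mu(f\mid C_j(\cdot))$ converge to $f$ in $L^1(\mu)$ as $j\to\infty$.

Given $(F,\nu)$, let $\xi$ have law $\nu$. We choose levels $j_1<\dots<j_J$ from the subsequence, and write $B^l,C^l,\ell^l,G^l$ for the objects at level $j_l$. Given $\xi$, let $Y^l$ have law $\nu(\,\cdot\mid C^l(\xi))$. Taking each level in turn sufficiently large, we can arrange the following.

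(A) The function $\psi=J^{-1}\sum_l1_{G^l}$ satisfies $E[(\psi-\phi)^2(F,\xi)]\le2/J$.

(B) For each $l$, $\;E\,|\nu(1/\phi\mid C^l(\xi))-1/\phi(F,\xi)|\le1/J$.

(C) For each $l$, three statements hold with probability at least $1-J^{-2}$. First, $Y^l\in C^k(\xi)$ for all $k<l$. Second, $Y^l\notin B^{l+1}(\xi)$ if $l<J$. Third, the density of $\nu(\,\cdot\mid C^l(\xi))$ with respect to $F_c$, evaluated at $Y^l$, is at most $2/F_c(C^l(\xi))$.

(D) Two independent draws from $\nu$ fall in the same dyadic interval of level $j_1$ with probability at most $1/J$.

For (A), the law of $(F,\xi)$ is absolutely continuous with respect to $P$. By weak\* convergence we can therefore make the expected product of $1_{G^k}-\phi$ and $1_{G^l}-\phi$ at most $1/J$ whenever $k<l$. Property (B) and the first and third parts of (C) follow from the convergence of class averages. This is applied, respectively, to $1/\phi$ under $\nu$, to the indicators of the values of $\ell^k$ under $\nu$, and to $d\nu/dF_c$ under $F_c$. The second part of (C), and (D), hold because $\nu$ is nonatomic.

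*Step 2: the new measure.* Call $l$ good for $\xi$ if $(F,\xi)\in G^l$. Let $\nu_\xi$ be the average of $\nu(\,\cdot\mid C^l(\xi))$ over the good $l$, with $\nu_\xi=\nu$ if there are none. Draw centres $\xi_1,\dots,\xi_K$ independently from $\nu$ and put
$$\nu'=K^{-1}(\nu_{\xi_1}+\dots+\nu_{\xi_K}).$$
Then $(F,\nu')$ is admissible.

Let $\bar\nu=\int\nu_\xi\,\nu(d\xi)$. In $\nu_\xi$ each good level has weight $1/(J\psi)$. Replacing this weight by $1/(J\phi)$, and discarding the $\xi$ with no good level, changes $\bar\nu$ in norm by at most $\int|1-\psi/\phi|\,d\nu$. Goodness of $l$ is $\nu$-a.e. constant on each class $C^l$. So the resulting measure has density
$$J^{-1}\sum_l1_{G^l}(F,y)\,\nu(1/\phi\mid C^l(y))$$
with respect to $\nu$. By (B) this differs from $\psi/\phi$ by at most $1/J$ in mean. Since $\phi\ge p$, (A) now gives $E\|\bar\nu-\nu\|=o(1)$.

Given $(F,\nu)$, observations from $\nu'$ which use distinct centres are iid from $\bar\nu$. Hence, for large $J$,
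$$\|Q_N(\nu')-Q_N(\nu)\|\le N^2/K+N\,E\|\bar\nu-\nu\|\le\delta .$$

*Step 3: regular samples.* Let $n_0\le n\le2n_0$. An observation $Y_s$ from $\nu'$ is generated by choosing a centre $i_s$, then a good level $l_s$, and then a point from $\nu(\,\cdot\mid C^{l_s}(\xi_{i_s}))$. Call the sample *regular* if all of the following hold:

- $\nu\le bF$, and $\psi(F,\xi_i)\ge p/2$ for every $i$;
- the centres lie in different dyadic intervals of level $j_1$;
- the levels $l_1,\dots,l_n$ are distinct;
- each pair $(\xi_{i_s},Y_s)$ satisfies the statements in (C) with $l=l_s$.

By (A), (C) and (D), the probability that the sample is not regular is at most
$$\frac\delta2+\frac{8K}{Jp^2}+\frac{K^2}{J}+\frac{2n^2}{Jp}+\frac nJ,$$
which is at most $\delta$ for large $J$. The irregular samples make up $Q'$.

The observations with a given centre form a *cluster*. One member is *deeper* than another if its level is larger. Call $s$ *outer* if it is not the deepest member of its cluster. A regular sample $y$ with labels $\theta=(i_s,l_s)_{s\le n}$ has two properties which involve only $y$ and $\theta$.

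(i) Each cluster lies in one dyadic interval of level $j_1$, and different clusters lie in different ones.

(ii) If $s$ is outer, then $\ell^{l_s}(y_s)>0$, and the deeper members of its cluster all lie in $C^{l_s}(y_s)$, strictly on one side of $y_s$.

The one-sidedness holds because the deeper members lie in the interval $B^{l_s+1}(\xi_{i_s})$, and $y_s$ does not. For $\theta$ with distinct levels define
$$V_\theta(y)=1\{\text{(i) and (ii) hold}\}\prod_{s\text{ outer}}\frac1{\ell^{l_s}(y_s)},$$
and put $V_\theta=0$ for other $\theta$.

*Step 4: the cover.* Condition on $F$, $\nu$ and the centres, and restrict to regular samples. A given $\theta$ has probability at most $(2/(KJp))^n$. If $s$ is outer, then by (C) and the goodness of $l_s$, the law of $Y_s$ is at most
$$\frac{2\,F(dy_s)}{c_2\,\ell^{l_s}(y_s)}.$$
Once these bounds are inserted, a centre appears only in the law of the deepest member of its cluster. Integrating out the centre turns that law into $\nu$, which is at most $bF$. The law of $F$ is at most $\Pi/\pi_0$. So the regular part of $Q_n(\nu')$ is at most $VP_n$, where
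$$V=\pi_0^{-1}\,b^K\Big(\frac4{p\,c_2}\Big)^n\frac1{(KJ)^n}\sum_\theta V_\theta .\tag{8}$$

*Step 5: the integral of $V$.* Fix $\theta$. Under (i) and (ii), the order of $y_1,\dots,y_n$ is determined by the order of the clusters and by a choice of side for each outer $s$. So at most $K!\,2^n$ orders occur. Fix one of them.

Pair each outer $y_s$ with its immediate neighbour on the side of the deeper members. By (i) and (ii) this neighbour is itself a deeper member, and so lies in $C^{l_s}(y_s)$. Different $s$ give different pairs, since $s$ is the less deep member of its pair. Hence $V_\theta$ is bounded by a product, over consecutive points $x<y$, of factors equal either to $1$ or, for some $j$, to
$$1\{y\in C_j(x),\ \ell_j(x)>0\}/\ell_j(x).$$

Integrate under $P_n$, starting with the largest point. At each stage the integral over the points before $x$ is a function of $(x,F_x^-)$. So by (3), removing the point after $x$ costs a factor of at most $c_1$. Thus $\int V_\theta\,dP_n\le K!\,(2c_1)^n$. By (6), (7) and (8),
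$$\int V\,dP_n\le\pi_0^{-1}\,b^KK!\,2^{-n}e^{\kappa n}\le\delta e^{\kappa n}.\qquad\square$$

### 3.3. Passage to the limit

**PROPOSITION 1.** *There is a random pair $(F,\nu)$, with $F(I)\le\varepsilon$, $\nu(I)=1$ and $\nu$ nonatomic a.s., whose sample laws $Q_n=Q_n(\nu)$ have the following properties.*

(i) *$Q_n\ll P_n$ for every $n$.*

(ii) *There are $n_k\to\infty$ and $\delta_k\to0$ such that $Q_n$ is $\delta_k$-covered for $n_k\le n\le2n_k$.*

**PROOF.** Start from any admissible pair $(F,\nu_0)$, and put $N_1=1$. At stage $k$, apply Lemma 3 to $\nu_{k-1}$ with $N=N_k$ and $\delta=2^{-k}$. Call the results $\nu_k$ and $n_k$, and put $N_{k+1}=2n_k$.

For each $n$ the laws $Q_n(\nu_k)$ converge in total variation to a law $Q_n$, and
$$\|Q_n-Q_n(\nu_k)\|\le2^{-k}\qquad\text{for }n\le2n_k .$$
This gives (ii) with $\delta_k=2^{1-k}$. Absolute continuity is preserved in the limit, which gives (i).

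The $Q_n$ are consistent and symmetric in the $Y_s$. By de Finetti's theorem, applied conditionally on $F$, they are the sample laws of a random pair $(F,\nu)$. The events $F(I)\le\varepsilon$, $Y_1\in I$ and $Y_1\ne Y_2$ have probability one at every stage, and so also in the limit. The last of them shows that $\nu$ is nonatomic. □

## 4. Bayes estimates under contamination

Consider $n$ observations from $\nu$ and $N$ from $F$. A consistent estimate must give $I$ a mass of about $n/(n+N)$ or more. The sum of these masses over $N\le n/\varepsilon$ is of order $n\log(1/\varepsilon)$. Proposition 1 bounds the same sum by a multiple of $n$ which does not depend on $\varepsilon$.

**PROOF OF THEOREM 1.** Choose $\varepsilon$ so small that
$$\log\frac{1+1/\varepsilon}{1+4/w_0}\ge2\kappa+3,\tag{9}$$
and take $I$ and $(F,\nu)$ from Section 3. Given $(F,\nu)$, let $Y_1,Y_2,\dots$ be iid from $\nu$ and, independently, let $X_1,X_2,\dots$ be iid from $F$. Let $p_{n,N}$ be the Bayes estimate of the mass of $I$ computed from $Y_1,\dots,Y_n,X_1,\dots,X_N$. By Proposition 1(i), it is a.s. unaffected by the choice of version or by the order of the data.

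*Upper bound.* Let $n_k\le n\le2n_k$ and $N^*=\lfloor n/\varepsilon\rfloor$. We use the standard likelihood ratio martingale
$$L=\prod_{N=0}^{N^*-1}\frac{1-\frac12\,1\{X_{N+1}\in I\}}{1-\frac12\,p_{n,N}} .$$
Under $P_{n+N^*}$, the number $p_{n,N}$ is the predictive probability that $X_{N+1}\in I$. So $L$ has conditional mean one given $Y_1,\dots,Y_n$. The cover $V$ depends on these variables only, and therefore
$$\Pr(L>e^{\kappa n})\le\delta_k+e^{-\kappa n}\int VL\,dP_{n+N^*}\le2\delta_k .$$
When $L\le e^{\kappa n}$,
$$\sum_{N<N^*}p_{n,N}\le2\kappa n+2\log2\cdot\#\{i\le N^*:X_i\in I\}.$$
The count has mean at most $n$, because $F(I)\le\varepsilon$. On the complementary event the sum is at most $n/\varepsilon$. Hence, for all large $k$,
$$\sum_{N<N^*}E\,p_{n,N}\le(2\kappa+2)\,n,\qquad n_k\le n\le2n_k.\tag{10}$$

Put $e(n,N)=E\,(n/(n+N)-p_{n,N})^+$. By (9) and (10), for $n$ in the same range,
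$$\sum_{4n/w_0\le N<N^*}e(n,N)\ge n-O(1).\tag{11}$$

*Consequence of consistency.* Suppose that the Bayes estimate is consistent at $F_0=(1-w)F+w\nu$ for almost every $(F,\nu)$ and almost every $w\in(0,w_0)$. We have $F_0(I)\ge w$, and the endpoints of $I$ are a.s. continuity points of $F_0$. In a sample of size $T$ from $F_0$, the number of observations drawn from $\nu$ is binomial with parameters $T$ and $w$. By the law of large numbers and bounded convergence,
$$\sum_{n=0}^Te(n,T-n)\int_0^{w_0}\binom Tn w^n(1-w)^{T-n}\,dw\to0\qquad\text{as }T\to\infty .$$

The integral equals $(T+1)^{-1}$ times the probability that a beta variable with parameters $n+1$ and $T-n+1$ is at most $w_0$. For $1\le n\le w_0T/4$ that variable has mean at most $w_0/2$, so the probability is at least $1/2$. Thus
$$\sum_{1\le n\le w_0T/4}e(n,T-n)=o(T).$$
Summing over $T\le2n_k(1+1/\varepsilon)$ shows that the left sides of (11), added over $n_k\le n\le2n_k$, total $o(n_k^2)$. This contradicts (11).

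So consistency fails for a set of $(F,\nu,w)$ of positive measure. The law of $F$ is absolutely continuous with respect to $\Pi$, so this set contains a point with $F\in\mathscr F_1$. □

**REMARK 3.** In case (b), $F_0$ may have atoms, inherited from $F$. The theorem leaves open the case of priors with finite memory which are not neutral at the observations and which allow both atoms and a continuous part.

## 5. A continuous counterpart of the beta-Stacy process

### 5.1. The construction

Fix $\alpha,\beta>0$. Let $(\sigma_h)_{h\ge0}$ be the subordinator without drift whose Lévy density is $k(s)/s$, where
$$k(s)=\frac{\alpha s\,e^{-\beta s}}{1-e^{-s}} .$$
This is the homogeneous log-beta process of Walker and Muliere (1997). Using it as $-\log S$ gives a beta-Stacy process. We use its inverse instead.

**DEFINITION 4.** The *inverse log-beta prior* is the law of $F(t)=1-e^{-Z(t)}$, where $Z(t)=\inf\{h:\sigma_h>t\}$.

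The Lévy measure is infinite, so $\sigma$ is strictly increasing and $F$ is continuous. That inverse subordinators produce independent spacings goes back to Kingman (1964). Hjort and Petrone (2007) consider priors specified through the quantile function.

Differentiating the Laplace transform of $\sigma_h$ shows that it has the density
$$g_h(x)=\frac hx\,E\big[k(x-\sigma_h);\ \sigma_h<x\big],\qquad x>0.\tag{12}$$
Put $u_q(x)=\int_0^\infty e^{-qh}g_h(x)\,dh$, which is positive for $x>0$.

**PROPOSITION 2.** *The inverse log-beta prior is neutral at the observations. For $0=x_0<x_1<\dots<x_n$, the Lebesgue density of a sample is*
$$m_n(x_1,\dots,x_n)=\prod_{i=1}^nu_{n-i+1}(x_i-x_{i-1}).\tag{13}$$

**PROOF.** A sample from $F$ is given by $X_i=\sigma_{E_i}$, where the $E_i$ are standard exponential and independent of $\sigma$. The future at $X_1$ is built from $\sigma_{E_1+h}-\sigma_{E_1}$, $h\geq0$. This is a copy of $\sigma$, independent of $X_1$ and of the past, which proves neutrality.

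The spacings of the ordered $E_i$ are independent exponentials with rates $n,n-1,\dots,1$. So the spacings of the ordered $X_i$ are independent, with densities $q\,u_q$ for $q=n,\dots,1$. Dividing by $n!$ gives (13). □

The ratios $m_{n+1}/m_n$ therefore give an explicit exchangeable prediction scheme which never produces ties.

### 5.2. Posterior distributions

Consider right censored data with exact observations at $t_1<\dots<t_d$, and put $t_0=0$. Let $M(t)$ be the number of observations, exact or censored, which are at least $t$.

**PROPOSITION 3.** *Under the posterior, the increments $h_i=Z(t_i)-Z(t_{i-1})$ are independent. The density of $h_i$ is proportional to $g_h(t_i-t_{i-1})\,\omega_i(h)$, where*
$$\omega_i(h)=E\Big[\exp\Big(-\int_0^hM(t_{i-1}+\sigma_v)\,dv\Big)\Bigm|\sigma_h=t_i-t_{i-1}\Big].$$
*In particular, $e^{-M(t_{i-1})h}\le\omega_i(h)\le e^{-M(t_i)h}$.*

**PROOF.** Since $F(dt)=e^{-Z(t)}Z(dt)$, the likelihood is $\exp(-\int M\,dZ)\prod_iZ(dt_i)$. For any $f\ge0$ we have $\int f(t)\,Z(dt)=\int f(\sigma_v)\,dv$. After this change of variables the exponential factors over the successive stretches of $\sigma$, of lengths $h_1,\dots,h_d$, and the stretch beyond them. These stretches are independent. Conditioning on their increments gives the result. □

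### 5.3. The limit of the posterior

**THEOREM 2.** *Let the lifetimes be iid from a cdf $F_0$ with a density which is positive and bounded on $(0,\tau]$, and let $F_0(\tau)<1$. Let the censoring times be iid and independent of the lifetimes, with no atoms in $[0,\tau]$ and with positive probability of exceeding $\tau$. They may be infinite. Then, under the inverse log-beta prior, for each $t<\tau$ the posterior law of $S(t)$ converges a.s. to the point mass at $(1-F_0(t))^2$.*

**PROOF.** Consider the $i$ with $t_i\le\tau$, and put $x_i=t_i-t_{i-1}$. Almost surely, as the sample size $n$ tends to infinity, the following hold uniformly in $i$:

- $x_i\to0$;
- $M(t_i)/n$ is bounded away from zero;
- $M(t_{i-1})/M(t_i)\to1$;
- $x_i\ge n^{-4}$ eventually.

The first three follow from the Glivenko–Cantelli theorem. The last follows from the Borel–Cantelli lemma, since the density is bounded.

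The Laplace exponent of $\sigma$ grows logarithmically. Hence there is a constant $c$ such that
$$\Pr(\sigma_h\ge x)\le\frac{1-Ee^{-\sigma_h/x}}{1-e^{-1}}\le c\,h\log(1/x),\qquad x\le\tfrac12 .$$
Also $k(0+)=\alpha$. So (12) gives, uniformly in $i$ and $h$,
$$(1-o(1))\,h\,(1-4c\,h\log n)^+\le\frac{x_i}{\alpha}\,g_h(x_i)\le(1+o(1))\,h .$$
With the bounds on $\omega_i$, it follows for $m=0,1,2$ that
$$\int_0^\infty h^m g_h(x_i)\,\omega_i(h)\,dh=(1+o(1))\,\frac{\alpha}{x_i}\,\frac{(m+1)!}{M(t_i)^{m+2}} .$$
Thus $h_i$ has posterior mean $(2+o(1))/M(t_i)$ and posterior variance $O(n^{-2})$.

Now $Z(t)$ differs from $\sum_{t_i\le t}h_i$ by at most one further increment. By independence, this sum has posterior variance $O(1/n)$. Its posterior mean is $2+o(1)$ times the Nelson–Aalen estimate $\sum_{t_i\le t}1/M(t_i)$, which converges a.s. to $-\log(1-F_0(t))$. Since $S(t)=e^{-Z(t)}$, the theorem follows. □

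**REMARK 4.** Under a beta-Stacy prior without fixed points of discontinuity, an untied exact observation contributes one exponential jump to $-\log S$. Here each gap between exact observations contributes, asymptotically, a gamma variable of shape two. The subordinator waits at the left end of the gap, jumps across it, and waits again at the right end. Every death is therefore counted twice, whatever the values of $\alpha$ and $\beta$.
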